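# On the Expressive Power of Robust Markov Decision Processes and Bisimulation Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust Markov decision process (RMDP), an adversary draws each transition distribution from an uncertainty set. Suilen and Pérez showed that the bisimulation metric of an MDP is the value of an $(s,a)$-rectangular RMDP with polytopic uncertainty. We settle the converse question of which RMDPs are bisimulation metrics, for exact translations that are monotone and affine in the rewards. The answer depends on how many marginals an uncertainty set prescribes. One marginal gives turn-based stochastic games. We prove the following. (1) Up to polynomial size, two marginals give exactly the bisimulation metrics, and three marginals give all polytopic RMDPs. (2) Three marginals are exponentially more succinct than two: an explicit RMDP with $O(n^4)$ states and halfspaces can only be expressed by bisimulation metrics of MDPs with $2^{\Omega(n)}$ states. The bound is unconditional and allows any number of actions and any discount factor. It also holds for every RMDP assembled from couplings, intervals, $L_1$-balls and Wasserstein balls. (3) Two marginals are in turn exponentially more succinct than one. Bisimulation metrics therefore lie strictly between stochastic games and RMDPs. As a by-product, we obtain a polytope with polynomially many facets that is not an affine image of any polynomial-size network flow polytope.

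## 1 Introduction

A Markov decision process (MDP) describes an agent that collects rewards in a random environment with known dynamics [20]. *Robust MDPs* (RMDPs) replace each transition distribution by an uncertainty set, from which an adversary, called nature, picks the worst element [12]. *Bisimulation metrics* address a different need: they measure how differently two states of an ordinary MDP behave [6].

Suilen and Pérez [24] connected the two. The bisimulation metric is the value of an RMDP on pairs of states, in which nature picks a coupling of two distributions. Turn-based stochastic games are RMDPs too. This raises the question of how much more general RMDPs really are. A coupling is an optimal transport plan, whereas an arbitrary polytope calls for linear programming. However, an RMDP can nest transport problems, feed their values back through cycles, and interleave them with the choices of the agent. It is conceivable that this suffices to build every polytope.

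Complexity classes cannot separate these models, since the threshold problems for $(s,a)$-rectangular RMDPs and for bisimulation metrics are now both known to be P-complete [25]. The usual translations between models are much more structured than polynomial-time reductions. They build the new transition structure from the old one alone, and then copy or rescale the rewards. One translated model then has the right value for every reward function. We compare the models under translations of this kind (Definition 3.2).

**Contributions.** Call an uncertainty set *$r$-marginal* if it consists of all distributions with $r$ prescribed marginals (Definition 3.1). We obtain the following hierarchy.

| Marginals | Equivalent model, up to polynomial size | Size needed with one marginal fewer |
|---|---|---|
| 1 | turn-based stochastic games | – |
| 2 | bisimulation metrics | $2^{\Omega(n)}$, for an RMDP with $O(n^2)$ states |
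| 3 | all polytopic RMDPs | $2^{\Omega(n)}$, for an RMDP with $O(n^4)$ states |

1. Our main result is an exponential lower bound for expressing a polytopic RMDP with two marginals (Theorem 4.3), and hence by a bisimulation metric (Corollary 5.2). It tolerates interval bounds and $n/10$ arbitrary halfspaces in every uncertainty set. For models with a single action and no side constraints, monotonicity is not needed (Proposition 4.6).
2. We show that every two-marginal RMDP is expressed by the bisimulation metric of a polynomial-size MDP (Theorem 5.1). This identifies the image of the reduction in [24].
3. To complete the picture, we show that three marginals suffice for all polytopes (Theorem 3.4), and that one marginal does not suffice for couplings (Theorem 4.5).

### Related Work

RMDPs whose polytopes are given by vertices translate into turn-based games [3]. See [16] for a recent law-preserving correspondence. Bisimilarity distances have been characterized as values of simple stochastic games [1], and as optimal values of an MDP once an optimal coupling is fixed [7]. Halfspace descriptions translate into polynomial-size *concurrent* games [25]. Interval, $L_1$ and Wasserstein sets admit strongly polynomial algorithms at a fixed discount [27]. All of these results are upper bounds.

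The closest lower bounds show that matching and transport problems are hard for weaker models. These include $(\min,+)$ circuits [13], their extension by scalar multiplication [11], uncapacitated flow formulations [8], and monotone Boolean circuits [2, 22]. Theorem 4.5 belongs to this line. It allows cycles and a second player, and a second player alone can save an exponential factor on other problems [14].

Our main theorem concerns a model in which transport problems of unbounded size are *primitive operations*. Extension complexity [23], which also yields lower bounds for monotone neural networks [10], does not help here, because our hard polytope has few facets.

We borrow several ingredients. The hard polytope is the local marginal polytope of graphical models [26], whose universality for linear programming was shown in [21]. Theorem 3.4 adapts a construction of De Loera and Onn [5]. The lower bound uses the halving argument for witness sets (see [15]) and the dense-restriction argument of [9]. Proposition 4.6 uses reward shaping [18]. A similar use of potentials appears in [8].

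## 2 Background

For a finite set $X$, let $\mathcal D(X)$ be the set of distributions on $X$, and let $\delta_x$ be the point mass at $x$. We put $[n]=\{1,\dots,n\}$ and take logarithms in base two. For a polytope $U\subseteq\mathcal D(E)$, define
$$\sigma_U(c)=\min_{u\in U}u\cdot c\qquad(c\in\mathbb R^E).$$

**Definition 2.1 (RMDP).** An RMDP is a tuple $(S,A,\mathcal U,R,s_\iota,\gamma)$. It has finite sets of states $S$ and actions $A$, a nonempty polytope $\mathcal U_{s,a}\subseteq\mathcal D(S)$ and a reward $R(s,a)\in\mathbb R$ for each pair $(s,a)$, an initial state $s_\iota$, and a discount factor $\gamma\in(0,1)$.

Thus all our RMDPs are $(s,a)$-rectangular and polytopic. An MDP is the case $\mathcal U_{s,a}=\{P(s,a)\}$. The *value* $V$ is the unique solution of
$$V(s)=\max_{a\in A}\Big(R(s,a)+\gamma\min_{u\in\mathcal U_{s,a}}u\cdot V\Big).\tag{1}$$

We use the following standard facts [12]. The right-hand side of (1) is a monotone contraction. For a policy $\pi\colon S\to A$, fixing $a=\pi(s)$ in (1) defines a value $V^\pi\le V$, with equality for some $\pi$. Nature attains $V^\pi$ from all states simultaneously by fixing one vertex of each $\mathcal U_{s,\pi(s)}$. Consequently, $V$ is a continuous piecewise linear function of $R$, with finitely many pieces.

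## 3 Robust Markov Decision Processes with Prescribed Marginals

### 3.1 Marginals: Local Structure in Uncertainty Sets

**Definition 3.1 (Marginal sets).** Fix a finite set $T$ of *outcomes*, a successor map $\tau\colon T\to S$, and $r$ partitions of $T$ with a prescribed mass for each block. Let $Q$ be the set of all $\lambda\in\mathcal D(T)$ that give every block its prescribed mass. The uncertainty set
$$\Big\{\sum_{t\in T}\lambda(t)\,\delta_{\tau(t)}\ \Big|\ \lambda\in Q\Big\}$$
is called *$r$-marginal*. It is $r$-marginal *with $k$ side constraints* if $Q$ is further restricted by $k$ arbitrary halfspaces and by any number of lower and upper bounds on individual entries $\lambda(t)$.

An RMDP is $r$-marginal if all its uncertainty sets are. Its *size* is the least $N$ that bounds both the number of states and the number of outcomes of each set. Size ignores the number of actions and the encoding of numbers, which only strengthens the lower bounds. Our upper bounds are polynomial-time constructions on rational inputs.

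With one marginal, chance draws a block and nature picks an outcome in it. This is a turn-based stochastic game. Conversely, every discounted turn-based game is one-marginal. Its maximizing states use actions, its minimizing states use a single block, and its random states use singleton blocks.

With two marginals, we call the blocks *rows* and *columns*. Sets of couplings are the basic example. Side constraints cover the other common polyhedral models:

- Interval and $L_\infty$ sets only bound individual entries.
- The Wasserstein ball of radius $\varepsilon$ around $p$, for a ground metric $\ell$, has outcomes $S\times S$ with $\tau(i,j)=j$. Its first marginal is $p$, and it has the single halfspace $\lambda\cdot\ell\le\varepsilon$.
- An $L_1$-ball with weights $\omega_i$ is the case $\ell(i,j)=\omega_i+\omega_j$ for $i\ne j$.

### 3.2 Expressing One RMDP by Another

**Definition 3.2 (Expressing).** An RMDP $\mathcal N$ *with parameters $E$* has fixed uncertainty sets and a fixed discount factor, and rewards
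$$R_c(s,a)=r_0(s,a)+r(s,a)\cdot c\qquad(c\in\mathbb R^E).$$
Write $V_c$ for its value. We call $\mathcal N$ *monotone* if all vectors $r(s,a)$ are nonnegative. It *computes* a function $f$ if $V_c(s_\iota)-f(c)$ is constant on $[0,1]^E$. It *expresses* an RMDP $\mathcal M$ if it is monotone and computes the initial value of $\mathcal M$ as a function of the rewards of $\mathcal M$.

The unit cube is only a normalization, since values transform predictably when rewards are scaled or shifted. In particular, expressing is transitive. The definition covers every construction that replaces transitions by gadgets leading back to the original states. It also allows global constructions that do not retain the original states.

For a polytope $U\subseteq\mathcal D(E)$, let $\mathcal M(U)$ be the following RMDP. It has one action, discount factor $1/2$, absorbing states $E$, and an initial state with uncertainty set $U$. With reward $0$ at the initial state and rewards $c$ on $E$, its value is $\sigma_U(c)$. An RMDP that expresses $\mathcal M(U)$ therefore yields a monotone RMDP of the same size that computes $\sigma_U$.

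Our constructions dispose of surplus probability through self-loops, as in the standard aperiodicity transformation [20].

**Lemma 3.3.** *Let $\theta\in(0,1]$ and put*
$$\beta=\frac{\gamma}{\gamma+\theta(1-\gamma)},\qquad\rho=\frac{\theta}{\gamma+\theta(1-\gamma)}.$$
*Replacing every $\mathcal U_{s,a}$ by $\theta\,\mathcal U_{s,a}+(1-\theta)\delta_s$, the discount factor by $\beta$, and $R$ by $\rho R$ preserves the value. If such a set is $r$-marginal for some $\theta$, then it is $r$-marginal for every smaller $\theta$, with one more outcome.*

*Proof.* We have $\beta\theta=\rho\gamma$ and $\beta(1-\theta)=1-\rho$. If $\mathfrak B$ is the old operator in (1), the new one is $\rho\mathfrak B+(1-\rho)\,\mathrm{id}$, which has the same fixed point. For the second claim, scale all masses down. Give the missing mass to a new outcome that leads to $s$ and forms its own block in every partition. ∎

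### 3.3 Three Marginals Suffice

**Theorem 3.4.** *Given an RMDP with rational polytopes in halfspace representation, one can construct in polynomial time a three-marginal RMDP with the same states that expresses it.*

*Proof.* We follow De Loera and Onn [5]. Fix $(s,a)$. After adding slack variables, $\mathcal U_{s,a}$ is described by integer equations in nonnegative variables. Equations $y'=y$ and $y''=y+y'$ provide variables for $2y,4y,\dots$. By binary expansion, we may therefore assume that all coefficients lie in $\{-1,0,1\}$. Let $m$ be the number of equations. All variables are bounded by an integer $H$ of polynomial length.

Give each variable $y$ a cycle that alternates between $m$ rows and $m$ columns of its own, each of mass $H$. The $2m$ edges of the cycle are outcomes. The first two marginals say exactly that these edges alternately carry $y$ and $H-y$, for some $y\in[0,H]$.

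The third partition has a block for each equation. This block takes one $y$-edge of each variable with coefficient $1$, and one $(H-y)$-edge of each variable with coefficient $-1$. The equation then amounts to prescribing the mass of the block. The unused edges form a last block, whose mass is determined by the others.

For each original variable $u(s')$, let one edge that carries it lead to $s'$. All other edges lead to $s$. Dividing by the total mass $Z$ gives the set $\theta\,\mathcal U_{s,a}+(1-\theta)\delta_s$ with $\theta=1/Z$. Apply Lemma 3.3 with the least such $\theta$ over all $(s,a)$. ∎

## 4 The Cost of Using Fewer Marginals

Both lower bounds start from rewards at which nature is indifferent between all points of the hard polytope $U$. Near such rewards, we attach one fixed vector to each state of the simulating RMDP. We then show that few vectors cannot serve all points of $U$.

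### 4.1 Linearization

Let $\partial\colon\mathbb R^E\to\mathbb R^F$ be a linear map that is constant on the polytope $U\subseteq\mathcal D(E)$. Let $\mathcal N$ be a monotone RMDP that computes $\sigma_U$, with uncertainty sets given by polytopes $Q_{s,a}$ as in Definition 3.1.

For a policy $\pi$, write $Q_s=Q_{s,\pi(s)}$ and $r_s=r(s,\pi(s))$. A *response* is a choice of $\lambda_s\in Q_s$ for every state. It induces a Markov chain whose value at $s$ is affine in $c$. The gradients $w_s\in\mathbb R^E_{\ge0}$ of these values satisfy
$$w_s=r_s+\gamma\sum_t\lambda_s(t)\,w_{\tau(t)}.\tag{2}$$
A state is *reachable* if this chain visits it from $s_\iota$ with positive probability.

**Lemma 4.1.** *There are a policy $\pi$, vectors $y_s\in\mathbb R^F$ and faces $Q_s^*$ of $Q_s$ with the following properties.*

1. *For each $s$, the sum $\sum_t\lambda(t)\,y_{\tau(t)}$ is the same for all $\lambda\in Q_s^*$.*
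2. *For each $u\in U$, there is a response under which every reachable state $s$ satisfies*
$$\lambda_s\in Q_s^*,\qquad\operatorname{supp}w_s\subseteq\operatorname{supp}u,\qquad\partial w_s=y_s.$$
*Moreover, $w_{s_\iota}\in\mathcal D(E)$ and $y_{s_\iota}=\partial u$.*

*Proof.* Let $L\subseteq\mathbb R^E$ be spanned by the all-ones vector and the rows of $\partial$. For $c\in L$, the product $u\cdot c$ does not depend on $u\in U$. The functions $V_c(s)$ and
$$G_c(s,a)=\min_{\lambda\in Q_{s,a}}\sum_t\lambda(t)V_c(\tau(t))$$
are piecewise affine in $c$. So there is a nonempty set $O\subseteq L\cap(0,1)^E$, open in $L$, on which all of them are affine. Fix $z\in O$. We repeatedly use the following fact.

$(\ast)$ If $f\le g$ are affine functions on $O$ and $f(z)=g(z)$, then $f=g$ on $O$.

Let $\pi$ attain the maximum in (1) at $c=z$. By $(\ast)$, it does so throughout $O$, so $V_c^\pi=V_c$ on $O$. Define $y_s$ by
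$$V_{z+\partial^\top\varphi}(s)=V_z(s)+y_s\cdot\varphi\qquad\text{for small }\varphi\in\mathbb R^F.$$
Let $Q_s^*$ be the face of minimizers in $G_z(s,\pi(s))$. By $(\ast)$, each of its points is a minimizer throughout $O$. Differentiating in $\varphi$ proves the first claim.

Now fix $u\in U$, and let $\chi$ be the indicator vector of $E\setminus\operatorname{supp}u$. Take $\varepsilon>0$ such that $z'=z+\varepsilon\chi$ lies in $[0,1]^E$. Since $z\in L$, $\chi\ge0$ and $u\cdot\chi=0$, we have $\sigma_U(z')=\sigma_U(z)$.

Choose a response that is optimal against $\pi$ at $z'$. Let $f_s(c)$ be the value of the resulting chain, so that $f_s(c)\ge V^\pi_c(s)$ for all $c$. Then
$$V_z(s_\iota)\le f_{s_\iota}(z)\le f_{s_\iota}(z')=V^\pi_{z'}(s_\iota)\le V_{z'}(s_\iota)=V_z(s_\iota),$$
where the second inequality uses monotonicity. Hence $s=s_\iota$ satisfies
$$w_s\cdot\chi=0\qquad\text{and}\qquad f_s(z)=V_z(s).\tag{3}$$

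For any state that satisfies (3), we have
$$0=r_s\cdot\chi+\gamma\sum_t\lambda_s(t)\,w_{\tau(t)}\cdot\chi$$
and
$$0=\sum_t\lambda_s(t)\big(f_{\tau(t)}(z)-V_z(\tau(t))\big)+\Big(\sum_t\lambda_s(t)V_z(\tau(t))-G_z(s,\pi(s))\Big).$$
All terms are nonnegative, so all vanish. Thus $\lambda_s\in Q^*_s$, and the successors of $s$ in the chain satisfy (3). By induction, (3) holds at every reachable state.

The first half of (3) is the claim on supports. By $(\ast)$, the second half gives $f_s(c)=V_c(s)$ on $O$, and so $\partial w_s=y_s$. Finally, $V_c(s_\iota)-u\cdot c$ is constant on $O$. Hence $w_{s_\iota}-u$ is orthogonal to $L$, which gives the last two claims. ∎

The first property in Lemma 4.1 yields vector-valued potentials on the blocks.

**Lemma 4.2.** *Suppose that $Q_s$ is given by $r\ge1$ marginals and $k$ side constraints. Then its partitions can be refined so that every block $B$ has constant mass on $Q_s^*$, and there are vectors $p_B\in\mathbb R^F$ and a subspace $K\subseteq\mathbb R^F$ of dimension at most $k$ with*
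$$y_{\tau(t)}\in p_{B_1(t)}+\dots+p_{B_r(t)}+K\qquad\text{for every outcome }t.$$
*Here $B_j(t)$ is the block of $t$ in the $j$-th refined partition, and blocks of different partitions are regarded as distinct.*

*Proof.* Take $\lambda^\circ$ in the relative interior of $Q^*_s$. Whenever a bound on $\lambda(t)$ is tight at $\lambda^\circ$, including $\lambda(t)\ge0$, make $\{t\}$ a block of every partition. Such a bound is tight on all of $Q_s^*$, so block masses remain constant there.

Let $h\in\mathbb R^T$ sum to zero on every block and be orthogonal to the normals of the $k$ halfspaces. For small $\varepsilon$, both points $\lambda^\circ\pm\varepsilon h$ lie in $Q_s$, and hence in the face $Q_s^*$. Therefore $\sum_th(t)\,y_{\tau(t)}=0$.

It follows that each coordinate of $t\mapsto y_{\tau(t)}$ is a linear combination of the block indicators and the $k$ normals. The coefficients of the indicators form the vectors $p_B$. Those of the normals form $k$ vectors, whose span we take as $K$. ∎

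### 4.2 The Case of Two Marginals

Consider $n$ variables with values in $[n]$. Let $E$ be the set of assignments to one or two variables, written $\{(i,a)\}$ and $\{(i,a),(j,b)\}$ with $i\ne j$. Let $F=\{(i,a,j)\in[n]^3\mid i\ne j\}$, and define
$$\partial w(i,a,j)=w(\{(i,a)\})-\sum_{b\in[n]}w(\{(i,a),(j,b)\}).$$
The *local marginal polytope* is
$$U_n=\{u\in\mathcal D(E)\mid\partial u=0\}.$$
Up to normalization, nature chooses a distribution for every variable and a coupling for every pair of variables. The RMDP $\mathcal M(U_n)$ has $O(n^4)$ states and halfspaces, with coefficients in $\{-1,0,1\}$.

**Theorem 4.3.** *Let $n\ge16$. Let $\mathcal N$ be a monotone RMDP whose uncertainty sets are two-marginal with at most $n/10$ side constraints each. If $\mathcal N$ computes $\sigma_{U_n}$, then its size exceeds $2^{n/4-1}$.*

With two marginals, Lemma 4.2 turns outcomes into arcs between points of $\mathbb R^F$, and nature's choice into a flow. We will show that this flow can be assumed to be a circulation, and that circulations make no progress towards a point of $U_n$. The first step uses a familiar observation.

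**Lemma 4.4.** *Every finite nonempty set $P\subseteq\mathbb R^F$ has a point $p^*$ and a set $C$ of at most $\log|P|$ coordinates such that no other point of $P$ agrees with $p^*$ on $C$. No coordinate in $C$ is constant on $P$.*

*Proof.* While at least two points remain, add to $C$ a coordinate on which they are not all equal. Keep only the points with a least frequent value in that coordinate. Each step keeps at most half of the points. ∎

*Proof of Theorem 4.3.* Let $N$ be the size, and suppose that $2N\le2^{n/4}$. Fix $\pi$, $y_s$ and $Q_s^*$ from Lemma 4.1. Note that $n^{-n/3}\le2^{-4n/3}$.

For an assignment $x\in[n]^n$, let $E_x\subseteq E$ consist of the restrictions of $x$, and let $\mathbf 1_x$ be its indicator vector. Then $\partial\mathbf 1_x=0$, so the uniform distribution on $E_x$ lies in $U_n$. For each $x$, fix the response that Lemma 4.1 provides for this distribution.

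A vector $y\in\mathbb R^F$ *touches* the variable $i$ if $y(i,a,j)\ne0$ for some $a,j$. It is *short* if it touches at most $n/3$ variables. It *fits* $x$ if $y(i,a,j)=0$ whenever $a\ne x_i$. A vector that fits $x$ determines $x_i$ for every variable $i$ that it touches.

For $w\in\mathbb R^E$ supported on $E_x$, write $w[i]=w(\{(i,x_i)\})$. Then $\partial w$ fits $x$, and
$$w[i]=w[j]\quad\text{whenever $\partial w$ touches neither $i$ nor $j$.}\tag{4}$$
Indeed, for $i\neq j$ both sides equal $w(\{(i,x_i),(j,x_j)\})$.

**Step 1: One state is defective for many assignments.** Call $x$ *typical* if the following hold for all states $s$:

- if $y_s$ fits $x$, then $y_s$ is short;
- if $r_s$ is supported on $E_x$, then $r_s[i]\ne0$ for at most $n/3$ variables $i$.

Each of these at most $2N$ conditions fails for a fraction at most $n^{-n/3}$ of all assignments. So at least half of the assignments are typical.

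Let $x$ be typical, and let $s$ be reachable under its response. Then $y_s=\partial w_s$ is short. By (4), the entries $w_s[i]$ have a common value $m(s)\ge0$ on the variables that $y_s$ does not touch. Call $s$ *defective for $x$* if
$$m(s)\ne\gamma\sum_t\lambda_s(t)\,m(\tau(t)).$$

The distribution $w_{s_\iota}$ is supported on $E_x$ and satisfies $\partial w_{s_\iota}=0$. It is therefore uniform on $E_x$, and $m(s_\iota)>0$. Since $\gamma<1$, a reachable state that maximizes $m$ is defective.

Hence some state $s$ is defective for all $x$ in a set $X_0$ of typical assignments whose density in $[n]^n$ is at least $1/(2N)$. Fix this state. We will find an $x\in X_0$ for which it is not defective.

**Step 2: Restricting to a subcube.** Choose a maximal set $I\subseteq[n]$ whose variables can be fixed so that $X_0$ has density at least $2^{|I|}/(2N)$ in the resulting subcube. Let $X$ be the part of $X_0$ in that subcube. Densities are at most one, so $|I|\le\log(2N)\le n/4$. Fixing a further variable cannot double the density, so for $x$ uniform in $X$,
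$$\Pr[x_i=a]<2/n\qquad\text{for all }i\notin I\text{ and }a\in[n].\tag{5}$$

Call a coordinate $(i,a,j)$ *free* if $i\notin I$. Let $\Pi\colon\mathbb R^F\to\mathbb R^F$ set all other coordinates to zero.

**Step 3: Turning outcomes into arcs.** Apply Lemma 4.2 to $s$ and negate the column vectors. There are at most $2N$ blocks, and every outcome satisfies
$$y_{\tau(t)}\in p_{\mathrm{row}(t)}-p_{\mathrm{col}(t)}+K,\qquad\dim K\le n/10.$$

Choose a set $C_0$ of $\dim\Pi K$ free coordinates such that restriction to $C_0$ maps $\Pi K$ bijectively onto $\mathbb R^{C_0}$. For each block $B$, let $q_B$ be the unique point of $\Pi p_B+\Pi K$ that vanishes on $C_0$. Then
$$\Pi y_{\tau(t)}=q_{\mathrm{row}(t)}-q_{\mathrm{col}(t)}\quad\text{whenever $y_{\tau(t)}$ vanishes on $C_0$,}\tag{6}$$
because the difference of the two sides lies in $\Pi K$ and vanishes on $C_0$.

Several blocks may have the same point. Define the *excess* of a point $q$ as the total mass of the rows $B$ with $q_B=q$, minus the total mass of the columns $B$ with $q_B=q$. If some point has nonzero excess, apply Lemma 4.4 to the set of all such points. This gives a point $q^*$ and a set $C_1$ of at most $n/4$ free coordinates. Otherwise, put $C_1=\emptyset$.

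None of these objects depends on an individual assignment in $X$. We claim that some $x\in X$ satisfies both of the following:

- (a) $x_i\ne a$ for all $(i,a,j)\in C_0\cup C_1$;
- (b) every difference $q_B-q_{B'}$ that fits $x$ is short.

By (5), condition (a) fails with probability at most $(n/10+n/4)\cdot2/n=0.7$. A difference that is not short touches more than $n/3$ variables, all outside $I$. It fits a fraction at most $n^{-n/3}$ of the subcube, and hence a fraction at most $2Nn^{-n/3}$ of $X$. So (b) fails with probability at most
$$(2N)^3n^{-n/3}\le2^{3n/4-4n/3}<0.3.$$
This proves the claim. Fix such an $x$, together with its response.

**Step 4: The flow is a circulation.** Regard each outcome $t$ with $\lambda_s(t)>0$ as an arc from $q_{\mathrm{row}(t)}$ to $q_{\mathrm{col}(t)}$ that carries flow $\lambda_s(t)$. Since $\lambda_s\in Q_s^*$, the net outflow of each point is its excess.

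For every such outcome, $\tau(t)$ is reachable, so $y_{\tau(t)}$ fits $x$. By (a), it vanishes on $C_0\cup C_1$. Thus (6) applies, and the two ends of the arc agree on $C_1$.

Suppose that some excess is nonzero. No arc enters or leaves the set of points that agree with $q^*$ on $C_1$, so this set has total excess zero. But $q^*$ is its only point of nonzero excess, a contradiction. Hence all excesses vanish. The flow is therefore a nonnegative combination of directed cycles, where loops count as cycles.

**Step 5: Cycles contribute nothing.** For each arc $t$, put
$$v_t=w_{\tau(t)}-m(\tau(t))\,\mathbf 1_x.$$
Then $\partial v_t=y_{\tau(t)}$ is short, and $v_t[i]=0$ for every variable $i$ that it does not touch.

Consider a cycle with points $q_0,q_1,\dots,q_h=q_0$ and arcs $t_1,\dots,t_h$. Let $g_l=v_{t_1}+\dots+v_{t_l}$. By (6),
$$\Pi\partial g_l=q_0-q_l.$$
This vector fits $x$, so it is short by (b). Let $J_l$ be the set of variables outside $I$ that $\partial g_l$ does not touch. Then $|J_l|\ge n-n/4-n/3>n/3$. By (4), $g_l[i]$ is constant over $i\in J_l$.

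We show by induction that this constant is zero. This is clear for $g_0=0$. For the step, choose $i\in J_{l-1}$ that the short vector $\partial v_{t_l}$ does not touch. Then $i\in J_l$, and $g_l[i]=g_{l-1}[i]+v_{t_l}[i]=0$.

Since $q_h=q_0$, the set $J_h$ is all of $[n]\setminus I$. So $g_h[i]=0$ for every $i\notin I$. Summing over the cycles with their weights gives
$$\sum_t\lambda_s(t)\,w_{\tau(t)}[i]=\sum_t\lambda_s(t)\,m(\tau(t))\qquad\text{for all }i\notin I.\tag{7}$$

Finally, $0\le r_s\le w_s$, so $r_s$ is supported on $E_x$. Since $x$ is typical and $n/4+n/3+n/3<n$, some variable $i\notin I$ is untouched by $y_s$ and has $r_s[i]=0$. For this variable, (2) and (7) give
$$m(s)=w_s[i]=\gamma\sum_t\lambda_s(t)\,m(\tau(t)).$$
So $s$ is not defective for $x$, which contradicts $x\in X_0$. ∎

### 4.3 The Case of One Marginal

Let $\Lambda_n\subseteq\mathcal D([n]\times[n])$ be the set of couplings of two uniform distributions on $[n]$. The RMDP $\mathcal M(\Lambda_n)$ is two-marginal and has size $n^2+1$.

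**Theorem 4.5.** *Let $n\ge2$. Every monotone one-marginal RMDP that computes $\sigma_{\Lambda_n}$ has size greater than $2^{n/6}-1$.*

The proof is a simpler version of the preceding one and appears in Appendix A.

### 4.4 The Case of a Single Action

If the agent has no choices, the rewards may depend on the parameters with arbitrary signs.

**Proposition 4.6.** *Suppose that a single-action $r$-marginal RMDP of size $N$, not necessarily monotone, computes $\sigma_U$. Then so does a monotone single-action $r$-marginal RMDP of size at most $N^2+1$.*

The proof is in Appendix B. It has a consequence that does not mention RMDPs. A *flow polytope* is the set of feasible flows in a network with finite arc capacities and prescribed supplies and demands.

**Corollary 4.7.** *If $U_n$ is an affine image of a flow polytope, then the network has $2^{\Omega(n)}$ arcs.*

*Proof.* Create a row for each arc, with its capacity as mass, and a column for each non-isolated node. Each arc has two outcomes: its flow, placed in the column of its head, and its unused capacity, placed in the column of its tail. Flow conservation prescribes the column masses. After normalization, the flow polytope becomes a polytope $Q\subseteq\mathcal D(T)$ with two marginals.

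By assumption, $U_n=\{\sum_t\lambda(t)\,a_t\mid\lambda\in Q\}$ for some vectors $a_t\in\mathbb R^E$. With reward $a_t\cdot c$ at state $t$, the RMDP $\mathcal M(Q)$ computes $\sigma_{U_n}$. Apply Proposition 4.6 and Theorem 4.3. ∎

## 5 The Relation with Bisimulation Metrics

### 5.1 Notation for Bisimulation Metrics

Let $D$ be an MDP with transition function $P$, rewards $R$ and discount factor $\kappa$. Write $\Lambda(\mu,\nu)$ for the set of couplings of $\mu$ and $\nu$. The *bisimulation metric* of $D$ [6] is the unique solution of
$$d(x,y)=\max_a\Big((1-\kappa)\,|R(x,a)-R(y,a)|+\kappa\min_{\lambda\in\Lambda(P(x,a),P(y,a))}\lambda\cdot d\Big).\tag{8}$$
As shown in [24], this is equation (1) for an RMDP on pairs of states. That RMDP is two-marginal, and its size is at most the square of the number of states of $D$.

Now let the rewards of $D$ depend on parameters, and fix an initial pair of states. We say that the bisimulation metric of $D$ *expresses* $\mathcal M$ if this RMDP, restricted to the pairs reachable from the initial pair, expresses $\mathcal M$.

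### 5.2 From a Two-Marginal RMDP to a Bisimulation Metric

**Theorem 5.1.** *Given a rational two-marginal RMDP $\mathcal M$, one can construct in polynomial time an MDP whose bisimulation metric expresses $\mathcal M$.*

After a coupling step, one component of a pair knows only the row of the outcome, and the other knows only its column. We let the maximizing action name the outcome, and arrange the rewards so that a wrong name does not pay.

*Proof.* We first ensure that a row and a column share at most one outcome. Consider the uncertainty set at $(s,a)$. For each outcome $t$, in row $i$ and column $j$, add a row $i_t$ and a column $j_t$ of mass one. Replace $t$ by three outcomes in the cells $(i,j_t)$, $(i_t,j_t)$ and $(i_t,j)$. These necessarily carry masses of the form $\lambda(t)$, $1-\lambda(t)$ and $\lambda(t)$. Let the first lead to $\tau(t)$ and the other two to $s$.

After normalization, we obtain $\theta\,\mathcal U_{s,a}+(1-\theta)\delta_s$ with $\theta=1/(1+|T|)$. Let $N$ be the size of $\mathcal M$, and put
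$$\kappa=1-\frac{1-\gamma}{8(N+1)},\qquad\theta'=\frac{\gamma(1-\kappa^2)}{\kappa^2(1-\gamma)}\le\frac1{N+1}.$$
Applying Lemma 3.3 with $\theta'$, we may assume that every cell holds at most one outcome and that the discount factor is $\kappa^2$. Rewards still lie in $[0,1]$, so the value satisfies $0\le V\le v$, where $v=1/(1-\kappa^2)$. Let $m$ bound the number of rows of each uncertainty set, and put $H=(m+2)v$.

*The MDP.* The discount factor is $\kappa$. The states are a sink $\bot$, two copies $s^+,s^-$ of each state $s$, and all rows and columns of all uncertainty sets. The actions are those of $\mathcal M$, together with all cells $(i,j)$ formed by a row and a column of the same uncertainty set.

An action gives reward $0$ and leads to $\bot$, except in the cases below. The listed rewards are to be divided by $1-\kappa$, which cancels that factor in (8).

| Action | States | Rewards | Successors |
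|---|---|---|---|
| $a\in A$ | $s^+$ and $s^-$ | $\pm R(s,a)/2$ | a row and a column of $\mathcal U_{s,a}$, each drawn by its mass |
| cell $(i,j)$ with outcome $t$ | $i$ and $j$ | $\pm(1-\kappa^2)H$ | $\tau(t)^+$ and $\tau(t)^-$ |
| empty cell $(i,j)$ | $i$ and $j$ | $\pm\frac32H$ | $\bot$ and $\bot$ |

In each line, the first state receives the positive reward and the first successor. The initial pair is $(s_\iota^+,s_\iota^-)$. Every reachable pair has the form $(s^+,s^-)$, is a cell $(i,j)$, or contains $\bot$. The rewards of these pairs in (8) are constants, $R(s,a)$ or $R(s,a)/2$, so they are monotone.

*Pairs with the sink.* The distance $d(x,\bot)$ is the optimal discounted sum of the absolute listed rewards from $x$. We have
$$d(s^\pm,\bot)\le v+\tfrac32\kappa H,\qquad d(i,\bot),\ d(j,\bot)\le\kappa v+\tfrac32H\le2H.\tag{9}$$
Indeed, the operator in (8) preserves the bounds $v+\frac32\kappa H$ and $\kappa v+\frac32H$, because $\frac12+\kappa^2v\le v$ and $(1-\kappa^2)+\frac32\kappa^2\le\frac32$.

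*The other pairs.* We claim that
$$d(s^+,s^-)=2\kappa H+V(s),\qquad d(i,j)=\begin{cases}2H+\kappa V(\tau(t))&\text{if the cell holds }t,\\3H&\text{if the cell is empty.}\end{cases}$$
By uniqueness, it suffices to check that these numbers satisfy (8).

At a cell $(i,j)$, the action $(i,j)$ gives exactly the claimed number, which is at least $2H$. Under any other action, at least one of the two states behaves like $\bot$. By (9), that action gives at most $2H$.

At $(s^+,s^-)$, the actions that are cells give zero. For $a\in A$, we show that an optimal coupling $\lambda$ avoids the empty cells. Otherwise, compare it with a coupling $\lambda'$ that avoids them, which exists because $\mathcal U_{s,a}\ne\emptyset$. The difference $\lambda'-\lambda$ contains an alternating cycle that decreases an empty cell. This cycle increases at most $m$ cells, all nonempty and hence of cost at most $2H+v$. It decreases equally many cells, all of cost at least $2H$ and one of cost $3H$. Moving along it changes the cost at a rate of at most $mv-H<0$, which contradicts optimality.

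The action $a$ therefore gives
$$R(s,a)+\kappa\Big(2H+\kappa\min_{u\in\mathcal U_{s,a}}u\cdot V\Big).$$
By (1), the maximum over $a$ is $2\kappa H+V(s)$. This proves the claim. In particular, $d(s_\iota^+,s_\iota^-)-V(s_\iota)$ does not depend on $R$. ∎

**Corollary 5.2.**

1. *Every MDP whose bisimulation metric expresses $\mathcal M(U_n)$ has $2^{\Omega(n)}$ states.*
2. *There are MDPs of size polynomial in $n$ whose RMDP (8) can only be expressed by turn-based stochastic games with $2^{\Omega(n)}$ states.*

*Proof.* The first claim follows from Theorem 4.3, since (8) is a two-marginal RMDP of quadratic size. For the second, apply Theorem 5.1 to $\mathcal M(\Lambda_n)$. By transitivity, a game that expresses the resulting RMDP (8) also expresses $\mathcal M(\Lambda_n)$. Theorem 4.5 then applies. ∎

## 6 Conclusion

The number of prescribed marginals divides $(s,a)$-rectangular polytopic RMDPs into exactly three levels: stochastic games, bisimulation metrics, and general RMDPs. Each level is exponentially more succinct than the one before, although their threshold problems are all in P. In particular, the reduction of [24] has a polynomial converse for two marginals and none for three. Adding interval, $L_1$ or Wasserstein uncertainty does not close this gap.

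Our lower bounds concern the size of exact translations, and two questions remain open. First, we do not know whether two marginals can *approximate* every polytopic RMDP with polynomial size, since Lemma 4.1 relies on exact ties. Second, we do not treat translations that use both negative reward coefficients and choices of the agent. Such models can simulate ReLU networks, so a lower bound for them would also be a lower bound on the size of general neural networks (see [10, 11]).

## A Proof of Theorem 4.5

Let $\partial w=(\alpha,\beta)\in\mathbb R^n\times\mathbb R^n$ list the row and column sums of $w$. Suppose that the size $N$ satisfies $N^2+2N<2^{n/3}$. Apply Lemma 4.1, and then Lemma 4.2 with $r=1$ and $k=0$.

At a state $s$, list the blocks of positive mass, with masses $\mu_1,\dots,\mu_h$ and vectors $p_1,\dots,p_h$. Every outcome $t$ in block $l$ has $y_{\tau(t)}=p_l$. Let $Y$ consist of all vectors $y_s$ and all partial sums $\mu_1p_1+\dots+\mu_lp_l$ at all states. Then $|Y|\le N^2+N$.

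A pair $(\alpha,\beta)$ *fits* a permutation $x$ of $[n]$ if $\alpha(i)=\beta(x(i))$ for all $i$. It is *flat* if $\alpha$ takes some value more than $2n/3$ times. We call that value its *level*. If two pairs and their sum are flat, then the levels add, because the three sets of more than $2n/3$ indices intersect.

If a pair is not flat, then $\alpha^{-1}(Z)$ has size $j\in[n/3,2n/3]$ for some set of values $Z$. A fitting permutation must map this set onto $\beta^{-1}(Z)$. The fraction of such permutations is at most $1/\binom nj\le2^{-n/3}$. Similarly, a vector $r_s$ with at least $n/3$ nonzero entries is supported on the graph of $x$ for a fraction at most $2^{-n/3}$ of all $x$.

By a union bound, there is a permutation $x$ with two properties. Every member of $Y$ that fits $x$ is flat. Every $r_s$ supported on the graph of $x$ has fewer than $n/3$ nonzero entries.

Take the response for the uniform distribution on the graph of $x$. For every reachable state $s$, the pair $y_s=\partial w_s$ fits $x$, and so it has a level $m(s)$. Each block of positive mass at $s$ contains an outcome that leads to a reachable state. Hence all $p_l$ and all partial sums at $s$ fit $x$ and are flat. Also, $0\le r_s\le w_s$, so $\partial r_s$ is flat with level zero.

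By (2), $y_s=\partial r_s+\gamma\sum_l\mu_lp_l$. Adding levels gives
$$m(s)=\gamma\sum_t\lambda_s(t)\,m(\tau(t))$$
at every reachable state. Since $\gamma<1$, this forces $m=0$, whereas $m(s_\iota)=1/n$. Thus $(N+1)^2>N^2+2N\ge2^{n/3}$. ∎

## B Proof of Proposition 4.6

Let $z$ be the vector with all entries $1/2$, and let $Q^*_s$ be the face of minimizers at state $s$ for $c=z$. This face is obtained by deleting outcomes, so it is again given by $r$ marginals. We discard the deleted outcomes.

Let $V'_c$ be the value of the RMDP with polytopes $Q_s^*$ and linear rewards $r_s\cdot c$. Fix $c\in\mathbb R^E$. For small $\varepsilon>0$, vertices outside $Q_s^*$ remain suboptimal for the vector $V_z+\varepsilon V'_c$. This vector therefore solves (1) for the parameters $z+\varepsilon c$. Since $\sigma_U(z+\varepsilon c)=\frac12+\varepsilon\sigma_U(c)$, we obtain
$$V'_c(s_\iota)=\sigma_U(c)\qquad\text{for all }c\in\mathbb R^E.$$

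For $e\in E$, let $\phi_e$ be the value $V'_c$ for the unit vector $c$ at $e$. Then $\phi_e(s_\iota)=\min_{u\in U}u(e)\ge0$. Apply linear programming duality [4, 19] to the minimum over $Q^*_s$. It gives reduced costs $\rho_e(s,t)\ge0$ such that, for all $\lambda\in Q^*_s$,
$$r_s(e)+\gamma\sum_t\lambda(t)\,\phi_e(\tau(t))-\phi_e(s)=\gamma\sum_t\lambda(t)\,\rho_e(s,t).$$

Consider any strategy of nature, possibly history-dependent, and write $s_0,t_0,s_1,t_1,\dots$ for the states and outcomes of the run. The identity telescopes to
$$\mathbb E\sum_{l\ge0}\gamma^l\,r_{s_l}(e)=\phi_e(s_\iota)+\mathbb E\sum_{l\ge0}\gamma^{l+1}\rho_e(s_l,t_l).\tag{10}$$

Construct an RMDP that remembers the last outcome. Its initial state behaves like $s_\iota$ and has reward $\sum_ec(e)\,\phi_e(s_\iota)$. Each pair $(s,t)$ is a state that behaves like $\tau(t)$ and has reward $\sum_ec(e)\,\rho_e(s,t)$. This RMDP is monotone and $r$-marginal, and its size is at most $N^2+1$.

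By (10), corresponding strategies of nature have equal payoffs in the two RMDPs. The value is the minimum payoff over such strategies [12, 17], so the new RMDP computes $\sigma_U$. ∎
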